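# Two Iterations of p-Cone Lift-and-Project Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed number of iterations of the Lovász-Schrijver procedure can be carried out in polynomial time. Burer and Chen replaced the cube in that procedure by a circumscribed $p$-ball, obtaining a weaker relaxation whose first iteration is a small $p$-order cone program. We prove that, for every fixed rational $p \in [1,\infty)$, it is NP-hard to decide whether two iterations, lifting with respect to all variables, reduce an explicitly given polytope to the empty set. This holds with or without symmetry and semidefiniteness constraints. We prove the same for the operator $N(K,K)$, which multiplies all pairs of valid inequalities. We also show that one application of $N(K,K)$ can require exponentially many calls to a separation oracle, which answers a question of Lovász and Schrijver. Finally, for $p=2$ with symmetry but without semidefiniteness, we show that the second iterate of some polytope has no second-order cone or semidefinite formulation of any finite size.

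**Keywords:** Integer programming, lift-and-project, second-order cone programming, computational complexity, semidefinite representability

## 1 Introduction

Let $P$ be the linear programming (LP) relaxation of a 0-1 integer program in $n$ variables. A lift-and-project operator multiplies the inequalities of $P$ by other valid inequalities, linearizes the products, and projects back to the original space. Lovász and Schrijver (1991) and Balas et al. (1993) take the bounds $0 \le x_j \le 1$ as multipliers. Their procedures reach the convex hull of the integer solutions in $n$ iterations, and any fixed number of iterations takes polynomial time.

Two other choices of multipliers have been proposed. The first uses all valid inequalities of the current relaxation. This is the operator $N(K,K)$ of Lovász and Schrijver, on which Kojima and Tunçel (2000) built their methods for nonconvex optimization. Lovász and Schrijver proved that a weak separation oracle for a convex set yields one for its image under their usual operator. They noted that the proof fails for $N(K,K)$ and left open whether the result does.

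The second choice is due to Burer and Chen (2008), who use the $p$-ball through the vertices of the cube. One iteration gives a $p$-order cone program, and the iterates converge asymptotically to the integer hull. The case $p=\infty$ recovers Lovász-Schrijver. Smaller $p$ gives a weaker relaxation, but for $p=2$ it is a second-order cone program (SOCP) with a better interior-point iteration bound. Burer and Chen analyze the cost of the first iteration and treat later iterations conceptually.

We ask whether these procedures remain tractable when repeated, and we show that they do not.

- For every fixed rational $p\in[1,\infty)$, deciding whether the second $p$-cone iterate of a rational polytope is empty is NP-hard (Theorem 4.0.1). Thus, unless P = NP, the cube is the only one of these balls with a tractable second iterate, although it gives the strongest relaxation.
- The same problem is NP-hard for $N(K,K)$ (Theorem 3.3.1). For sets given by an oracle, one iteration already requires exponentially many queries (Theorem 3.1.1).
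- For the symmetric SOCP operator, which Burer and Chen use in their computations, the second iterate of a polytope need not be a projection of the feasible set of any semidefinite program (SDP) (Theorem 5.0.1).

The first two results also hold when the lifted matrix must be positive semidefinite. Throughout, each iteration lifts with respect to all variables.

Section 2 defines the operators and discusses related work. Section 3 treats $N(K,K)$, beginning with the oracle case, which shows the main idea: the diagonal constraints can force the lifted matrix to be close to the identity, and an iteration then tests whether a set contains a ball. Section 4 treats the $p$-cone operators, Section 5 proves the non-representability result, and Section 6 concludes.

### 1.1 Notation and terminology

We write $e$ for the all-ones vector and $e_k$ for a unit coordinate vector. The exponent $q$ satisfies $p^{-1}+q^{-1}=1$, and $B_q$ is the unit $q$-ball. A *correlation matrix* is a symmetric positive semidefinite matrix with unit diagonal. A set is *SDP-representable* if it is an affine image of an affine section of a positive semidefinite cone. This class includes all projections of SOCP feasible sets and is closed under intersections and affine images.

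The exponent $p$ is fixed. Constants in $O(\cdot)$ and degrees of polynomials may depend on it.

## 2 Relaxation Operators and Comparisons

We apply the substitution $x \mapsto 2x-e$, so that the integer points are $\{-1,1\}^n$. Let $P\subseteq[-1,1]^n$ be compact and convex. Each operator below returns the points $\bar x$ for which some matrix $X$ with $\operatorname{diag}(X)=e$ satisfies certain conditions.

When $X$ is symmetric, $E$ denotes the linear functional on quadratic polynomials with $E[1]=1$, $E[x]=\bar x$ and $E[xx^T]=X$. Expectation with respect to a random vertex of the cube is such a functional, and it satisfies $X\succeq\bar x\bar x^T$.

### 2.1 The p-cone operators

The operator $N_p$ of Burer and Chen imposes

$$
\|b\bar x-Xa\|_p\le n^{1/p}(b-a^T\bar x)\quad\text{for every inequality } a^Tx\le b \text{ valid for } P. \tag{1}
$$

Adding $X=X^T$ defines $N_p^{s}$, and adding also $X\succeq\bar x\bar x^T$ defines $N_p^+$. These operators are monotone under inclusion, their values are compact and convex, and

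$$
N_p^+(P)\subseteq N_p^s(P)\subseteq N_p(P)\subseteq P .
$$

The pairs $(a,b)$ satisfying (1) form a closed convex cone. It therefore suffices to check (1) on any defining system for $P$ that includes the bounds $\pm x_k\le1$. By duality of norms, if $\bar x=0$, then (1) is equivalent to

$$
n^{-1/p}X^TB_q\subseteq P. \tag{2}
$$

### 2.2 The all-pairs operators

We write $\hat N$ for the operator $N(K,K)$. It requires that $X$ be symmetric and that

$$
E[\ell\ell']\ge0\quad\text{for all affine functions }\ell,\ell'\text{ that are nonnegative on }P. \tag{3}
$$

Adding $X\succeq \bar x\bar x^T$ defines $\hat N^+$. Both operators are monotone, and again it suffices to check a defining system that includes the bounds.

If $B_2\subseteq P$, then every valid inequality has $\|a\|_2\le b$, so $(\bar x,X)=(0,I)$ satisfies (3). Hence

$$
B_2\subseteq P\quad\Longrightarrow\quad 0\in\hat N^+(P). \tag{4}
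$$

### 2.3 Comparison with existing results

Explicit polynomial-size formulations of fixed Lovász-Schrijver iterates are described by Gvozdenović et al. (2009). For the Kojima-Tunçel methods, Kojima and Takeda (2001) bound the number of iterations needed for a given accuracy, whereas we study the cost of a fixed iterate. Hardness of a fixed iterate is known for the Chvátal closure (Eisenbrand, 1999) and the split closure (Caprara and Letchford, 2003). We know of no earlier such result for the operators above.

Several ingredients of our proofs are known. Testing whether a polytope given by its vertices contains a ball is hard (Freund and Orlin, 1985), as is maximizing a $p$-norm over a polytope (Bodlaender et al., 1990). Minkowski sums and convex hulls of two explicit polytopes lead to hard problems (Tiwary, 2008). Hiding a cap of a ball is a standard way to obtain oracle lower bounds; compare Bárány and Füredi (1987). The obstruction to SDP-representability in Section 5 is due to Scheiderer (2018), and we use it in the form given by Fawzi (2021).

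The main work here is to produce these hard sets as first iterates of explicit polytopes, while controlling the lifted matrices in both iterations.

## 3 Hardness of the All-Pairs Operators

### 3.1 Sets given by an oracle

**Theorem 3.1.1.** *Let a convex body $P$ with $\frac12B_2\subseteq P\subseteq[-1,1]^n$ be given by an exact separation oracle, and let $\nu=1/(40n^2)$. Any algorithm that distinguishes with probability at least $2/3$ between*

$$
\hat N(P)=\emptyset\qquad\text{and}\qquad \hat N^+(P)\supseteq[-\nu,\nu]^n
$$

*makes at least $\exp(n/13)/6$ queries in the worst case.*

*Proof.* Let $\eta=1/(4n)$. For $\mu\in\{-1,1\}^n$, define

$$
P_0=(1+\eta)B_2\cap[-1,1]^n,\qquad P_\mu=\{x\in P_0: |\mu^Tx|\le\sqrt n/2\}.
$$

Suppose (3) holds for $P_\mu$. Multiplying opposite inequalities gives $u^TXu\le(1+\eta)^2$ for every unit vector $u$, and $u^TXu\le1/4$ for $u=\mu/\sqrt n$. Then

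$$
n=\operatorname{trace}X\le \tfrac14+(n-1)(1+\eta)^2<n .
$$

So $\hat N(P_\mu)=\emptyset$.

Now let $\|\bar x\|_\infty\le\nu$. With probability $1-\nu$ draw a uniform vertex, and otherwise draw a vertex with mean $\bar x/\nu$. The overall mean is $\bar x$. Products of two bounds are nonnegative at every vertex. If $\ell=1+\eta-u^Tx$ with $\|u\|_2=1$, and $\ell'$ is another such function or a bound, then the uniform expectation of $\ell\ell'$ is at least $\eta$. Since $|\ell\ell'|\le 9n$ on the cube, $E[\ell\ell']\ge(1-\nu)\eta-9n\nu\ge0$. Thus $\bar x\in\hat N^+(P_0)$.

Let the oracle for $P_\mu$ answer as the oracle for $P_0$ does, except at points of $P_0\setminus P_\mu$. For fixed $x\in P_0$ and uniform $\mu$, Hoeffding's inequality gives

$$
\Pr[x\notin P_\mu]\le2\exp\big(-n/(8(1+\eta)^2)\big)\le2\exp(-n/13).
$$

Hence $T$ queries reveal a difference with probability at most $2T\exp(-n/13)$, and this must be at least $1/3$. □

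A weak separation oracle for $\hat N(P)$ or $\hat N^+(P)$, queried at the origin, would distinguish the two cases. So the oracle theorem of Lovász and Schrijver extends to neither operator.

### 3.2 Two families of inequalities

Call a 0-1 matrix $A$ with $d$ columns *splittable* if $A\mu=0$ for some $\mu\in\{-1,1\}^d$. Deciding this is NP-hard; it is the problem of recognizing set systems of discrepancy zero (Charikar et al., 2011).

We encode $A$ by two families of inequalities, all nearly tangent to $B_q$. Fix a rational $p\in(1,\infty)$. Let

$$
\mathcal L=\{(\mu,-\mu):A\mu=0\}\subseteq\mathbb R^{2d},
$$

and let $\Pi$ be the orthogonal projector onto $\mathcal L$. For $\varepsilon>0$, define

$$
V_+=\{2d\,e_i-e\}_{i=1}^{2d},\qquad V_-=\{\pm2d\,\Pi e_i\}_{i=1}^{2d},\qquad
\mathcal C_\pm=\{(1,\varepsilon\lambda):\lambda\in V_\pm\}\subseteq\mathbb R^D,
$$

where $D=2d+1$. Also put

$$
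\gamma=\frac{\varepsilon^p}{2p},\qquad \rho=1+\frac{(2d-1)\varepsilon^p}{p}.
$$

We always take $1/\varepsilon$ and $1/\varepsilon^p$ to be integers, so that these data are rational.

**Lemma 3.2.1.** *There are numbers $K$ and $1/\varepsilon_0$, bounded by polynomials in $d$, such that the following hold for $\varepsilon\le\varepsilon_0$, with $\kappa=K\gamma$ and $G=K\varepsilon^{p-1}$.*

(a) *Every $c\in\mathcal C_+\cup\mathcal C_-$ satisfies $\|c\|_p\le1+\kappa$.*

(b) *If $A$ is splittable, some $c\in\operatorname{conv}\mathcal C_+\cap\operatorname{conv}\mathcal C_-$ has $\|c\|_p\ge\rho+\gamma$.*

(c) *If $A$ is not splittable, then for every $(w,\sigma)\in\mathbb R^D\times\mathbb R$ with $\|(w,\sigma)\|_q\le1$ there is $g\in\mathbb R^D$ with $\|g\|_1\le G$ such that, with matching signs,*

$$
|c^Tg|\le\kappa,\qquad |c^T(w\pm g)|+\kappa|\sigma|\le\rho-\gamma\qquad\forall\ c\in\mathcal C_\pm .
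$$

*Proof.* Every $\lambda\in V_\pm$ has $\|\lambda\|_1\le K_0:=4d^2$. This gives (a) for $K\ge2K_0^p$.

Let $\Lambda=\mathcal L\cap[-1,1]^{2d}=\{\lambda\in\mathcal L:\lambda\ge-e\}$. It is contained in $\operatorname{conv}V_+=\{\lambda\ge-e: e^T\lambda=0\}$. It is also contained in $\operatorname{conv}V_-$, because each $\lambda\in\Lambda$ satisfies $\lambda=\sum_i\lambda_i\Pi e_i$ and $\|\lambda\|_1\le2d$. If $A$ is splittable, $\Lambda$ contains a sign vector $\lambda$, and

$$
\|(1,\varepsilon\lambda)\|_p=(1+2d\varepsilon^p)^{1/p}\ge\rho+2\gamma-4d^2\varepsilon^p\gamma .
$$

This proves (b) for small $\varepsilon$.

Suppose $A$ is not splittable, and let $\lambda=(\mu,-\mu)\in\Lambda$. Rounding $\mu$ to a nearest sign vector violates some equation by at least 1. Hence $\sum_j(1-|\mu_j|)\ge1$ and $\|\lambda\|_p^p\le2d-2$. Therefore

$$
\|(1,\varepsilon\lambda)\|_p\le\rho-2\gamma\qquad\forall\ \lambda\in\Lambda. \tag{5}
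$$

We first show that every $w=(w_0,w')\in B_q$ admits $g$ with $\|g\|_1\le G$ and

$$
|c^Tg|\le\kappa,\qquad |c^T(w\pm g)|\le\rho-2\gamma\qquad\forall\ c\in\mathcal C_\pm. \tag{6}
$$

By symmetry assume $w_0\ge0$. Put $\omega=(qK_0\varepsilon)^{p-1}$. If $\|w'\|_q\ge\omega$, then $g=0$ works, since

$$
|c^Tw|\le1-\|w'\|_q^q/q+\varepsilon K_0\|w'\|_q\le1\le\rho-2\gamma .
$$

Otherwise let $\phi=\max_{\lambda\in\Lambda}\lambda^Tw'$, so that $0\le\phi\le\|w'\|_1\le2d\omega$. LP duality gives $z\ge0$ with $e^Tz=\phi$ and $w'+z\in\mathcal L^\perp$. Set $g=(-\varepsilon\phi,\,-w'-2z)$. For $c=(1,\varepsilon\lambda)$,

$$
\begin{aligned}
c^T(w+g)&=w_0-\varepsilon\phi-2\varepsilon\lambda^Tz\le w_0+\varepsilon\phi &&(c\in\mathcal C_+),\\
c^T(w-g)&=w_0+\varepsilon\phi+2\varepsilon\lambda^T(w'+z)= w_0+\varepsilon\phi &&(c\in\mathcal C_-).
\end{aligned}
$$

By (5), $w_0+\varepsilon\phi\le\rho-2\gamma$. Moreover $\|g\|_1\le8d\omega\le G$ and $|c^Tg|\le8dK_0\varepsilon\omega\le\kappa$ for a suitable polynomial $K$. Finally, $c^T(w\pm g)\ge-\varepsilon K_0-\kappa\ge-1$ for small $\varepsilon$. This proves (6).

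For (c), let $t=(1-|\sigma|^q)^{1/q}$. If $t=0$, take $g=0$. Otherwise apply (6) to $w/t$ and multiply the resulting vector by $t$. Hölder's inequality gives

$$
|c^T(w\pm g)|+\kappa|\sigma|\le\big((\rho-2\gamma)^p+\kappa^p\big)^{1/p}\le\rho-2\gamma+\kappa^p .
$$

Since $p>1$, we have $\kappa^p\le\gamma$ once $\varepsilon$ is below an inverse polynomial. □

### 3.3 Polytopes

**Theorem 3.3.1.** *From a 0-1 matrix $A$ one can construct in polynomial time a rational inequality system defining a polytope $P\subseteq[-1,1]^n$ such that $\hat N(\hat N(P))=\emptyset$ if $A$ is splittable, and $0\in\hat N^+(\hat N^+(P))$ otherwise. Hence deciding emptiness of the second iterate is NP-hard for both $\hat N$ and $\hat N^+$.*

We use two switching variables. The first iteration turns one switch into inequalities that nearly determine the second lifted matrix. It turns the other into the inequalities common to $\operatorname{conv}\mathcal C_+$ and $\operatorname{conv}\mathcal C_-$.

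*Proof.* Apply Lemma 3.2.1 with $p=2$ and an inverse polynomial $\varepsilon$ small enough that $G\le1/16$ and $\rho+\gamma+\kappa\le2$. Put

$$
\eta=\frac{\gamma}{24D},\qquad \beta=10D,\qquad \nu=\frac{\eta}{\beta^2},\qquad \zeta=\frac{\nu^2}{2},\qquad M=\frac{5\beta^2}{\eta\zeta^2}.
$$

The variables are $y\in\mathbb R^{4D}$, divided into $D$ blocks of four, and two scalars $\sigma,\tau$. Let $w_j$ be half the sum of block $j$. The polytope $P$ is defined by the bounds and by the inequalities $L+M\chi\ge0$ for these pairs:

| $L$ | $\chi$ | range |
|---|---|---|
| $\rho\pm c^Tw$ | $1-\sigma$ | $c\in\mathcal C_+$ |
| $\rho\pm c^Tw$ | $1+\sigma$ | $c\in\mathcal C_-$ |
| $1+\eta+(\pm3y_k\pm4y_l)/5$ | each of $1-\tau$ and $1+\tau$ | $k\ne l$ |

All choices of signs are included. Each $L$ satisfies $|L|\le\beta$ on the cube.

*Suppose $A$ is splittable*, and take $c$ from Lemma 3.2.1(b). For $L=\rho\pm c^Tw$, both $L+M(1-\sigma)$ and $L+M(1+\sigma)$ are nonnegative on $P$. Multiply them by $1+\sigma$ and $1-\sigma$, respectively, and add. Since $E[\sigma^2]=1$, we find that $|c^Tw|\le\rho$ on $\hat N(P)$. In the same way, $|3y_k\pm4y_l|\le5(1+\eta)$ on $\hat N(P)$.

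In the second iteration, products of opposite inequalities give

$$
E[(c^Tw)^2]\le\rho^2,\qquad 1\pm\tfrac{24}{25}E[y_ky_l]\le(1+\eta)^2 .
$$

Thus $|E[y_ky_l]|\le3\eta$ for $k\neq l$. As a function of $y$, the form $c^Tw$ has coefficient vector of length $\|c\|_2$. So

$$
E[(c^Tw)^2]\ge(1-12D\eta)\|c\|_2^2\ge(1-\gamma/2)(\rho+\gamma)^2>\rho^2 .
$$

This contradiction shows that the second iterate is empty.

*Suppose $A$ is not splittable.* By (4), it suffices to prove $B_2\subseteq\hat N^+(P)$. Let $(\bar y,s,t)\in B_2$. If $|s|>1-\zeta$, then $\|(\bar y,t)\|_2\le\nu$, and the point lies between $(\bar y,1,t)$ and $(\bar y,-1,t)$. The same applies to $t$. By convexity it suffices to treat two kinds of points:

1. points of $B_2$ with $|s|,|t|\le1-\zeta$;
2. points where one switch equals $\pm1$ and all other coordinates lie in $[-\nu,\nu]$.

For each, we construct a random vertex with that mean and the following properties. Here $\chi,\chi'$ range over $1\pm\sigma$ and $1\pm\tau$, and $L$ is any function paired with $\chi$.

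(i) The switches are independent. At most one $\chi$ vanishes almost surely, and the others have mean at least $\zeta$.

(ii) If $\chi\chi'=0$ almost surely, then $E[L\chi']\ge\eta E[\chi']$.

(iii) $E[\chi(1\pm y_k)]\ge\frac12E[\chi]\,E[1\pm y_k]$.

(iv) If $\chi=0$ almost surely, then $E[LL']\ge0$ whenever $L'$ is paired with $\chi$ or equals $1\pm y_k$.

For a point of the first kind, take $g$ from Lemma 3.2.1(c) at $(w(\bar y),s)$. In each block $j$, select a coordinate with $|\bar y_k|\le1/2$. Add $2(1-s)g_j$ to it to obtain $y^+$, and subtract $2(1+s)g_j$ from it to obtain $y^-$. These changes are at most $1/4$ in size.

Draw $\sigma$ with mean $s$, then draw $y$ with conditional mean $y^\pm$ given $\sigma=\pm1$. Draw $\tau$ independently with mean $t$. The mean of $y$ is $\bar y$, properties (i) and (iii) hold, and (iv) is vacuous. For $c\in\mathcal C_\pm$,

$$
|c^Tw(y^\pm)|\le|c^T(w(\bar y)\pm g)|+\kappa|s|\le\rho-\gamma .
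$$

This gives (ii) for the first two rows of the table. For the third row, (ii) follows from $\|\bar y\|_2\le1$ and the independence of $\tau$.

For a point of the second kind, draw $y,\sigma,\tau$ independently, the switches with means $s$ and $t$. With probability $\nu$, draw $y$ with mean $\bar y/\nu$. Otherwise draw it from a base distribution of mean zero:

- if $s=\pm1$, each block is $\pm(1,1,-1,-1)$ with a fair sign, so that $w=0$;
- if $t=\pm1$, the base distribution is uniform.

Under the base distribution, every $L$ has mean at least 1, and every product in (iv) has mean at least $2\eta$. Hence $E[L]\ge1-\nu-\nu\beta\ge\eta$, and the products in (iv) have mean at least $2\eta(1-\nu)-\nu\beta^2\ge0$. With independence, this gives (i)–(iv).

It remains to deduce (3). Products of two bounds are nonnegative. The product of $L+M\chi$ with $1\pm y_k$ has nonnegative mean by (iv) if $\chi$ vanishes. Otherwise (iii) shows that its mean is at least $(M\zeta/2-\beta)E[1\pm y_k]\ge0$.

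Finally, consider the products of $L+M\chi$ with $\chi'$ and with $L'+M\chi'$. If $\chi\chi'$ does not vanish almost surely, then $E[\chi\chi']\ge\zeta^2$ by (i). The two means are then at least $M\zeta^2-2\beta$ and $M^2\zeta^2-4M\beta-\beta^2$, which are positive. If $\chi\chi'$ vanishes, the first mean is nonnegative by (ii), and the second is at least

$$
-\beta^2+M\eta\,(E[\chi]+E[\chi']).
$$

This is positive unless $\chi$ and $\chi'$ both vanish. In that case they are the same function and (iv) applies. □

## 4 Hardness of the p-Cone Operators

**Theorem 4.0.1.** *Fix a rational $p\in[1,\infty)$. Given a rational inequality system defining a polytope $P\subseteq[-1,1]^n$, it is NP-hard to distinguish between*

$$
N_p(N_p(P))=\emptyset\qquad\text{and}\qquad 0\in N_p^+(N_p^+(P)).
$$

*Hence deciding emptiness of the second iterate is NP-hard for each of $N_p$, $N_p^s$ and $N_p^+$.*

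The switches of Section 3.3 cannot be used, because $1\pm\sigma$ is no longer an available multiplier. We work instead near the center of the cube, where the operator takes a simple form.

### 4.1 Small polytopes

Let $Q=\{v\in\mathbb R^s:a_i^Tv\le b_i\ \ \forall i\}\subseteq[-6,6]^s$ be a polytope. Let $0<\eta<1$, and let $U$ be an upper bound on $s$, on all $\|a_i\|_1$ and on all $|b_i|$. Choose $n$ so that $\delta=n^{-1/p}$ is rational and at most $\eta/(100U)$. For rational $p$, this is possible with $n$ polynomial in $U/\eta$. Define

$$
P=\delta Q\times[-1,1]^{n-s}. \tag{7}
$$

Let $Q_0=Q$. Let $Q_1$ and $Q_2$ be the projections of $N_p(P)$ and $N_p(N_p(P))$ onto the first $s$ coordinates, multiplied by $1/\delta$.

**Lemma 4.1.1.**

(a) *For $j=1,2$ and each $v\in Q_j$, there is an $s\times s$ matrix $Y$ with unit diagonal such that*

$$
\|Ya\|_p+a^Tv\le\max_{v'\in Q_{j-1}}a^Tv'+\eta\|a\|_1\qquad\forall\ a\in\mathbb R^s .
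$$

(b) *Suppose $|v_k|\le2+2\eta$ on $Q$ for all $k$ in a set $J$. Then $|v_k|\le1+3\eta$ on $Q_1$ for $k\in J$. If also $Q_2\ne\emptyset$, then every $a$ supported on $J$ satisfies*

$$
\max_{v\in Q_1}a^Tv\ge\|a\|_p-O(\eta^{1/p})\|a\|_1 .
$$

(c) *Let $C_0$ be a correlation matrix. Suppose each $v\in C_0B_q$ admits a correlation matrix $C$ with*

$$
\|Ca_i\|_p+a_i^Tv\le b_i-\eta\qquad\forall\ i. \tag{8}
$$

*Then $0\in N_p^+(N_p^+(P))$.*

*Proof.* (a) Let $b$ be the maximum on the right, so that $|b|\le6\|a\|_1$. Apply (1) to the inequality with coefficients $(a,0)$ and right-hand side $\delta b$, and keep the first $s$ rows. With $Y$ the leading block of $X$, this gives $\|\delta^2bv-Ya\|_p\le b-a^Tv$. Now use $\|\delta^2bv\|_p\le36s\delta^2\|a\|_1\le\eta\|a\|_1$.

(b) Apply (a) with $a=\pm e_k$. For $v\in Q_1$ it gives

$$
\|Ye_k\|_p+|v_k|\le2+3\eta. \tag{9}
$$

Since $Y_{kk}=1$, the first claim follows. For $v\in Q_2$ it then gives $\|Ye_k\|_p+|v_k|\le1+4\eta$. Hence $|v_k|\le4\eta$ and $\|Ye_k-e_k\|_p^p\le(1+4\eta)^p-1=O(\eta)$. Substituting these bounds into (a) proves the second claim.

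(c) By (2) with $X=C_0\oplus I$, it suffices to show that each $\bar x\in\delta(C_0\oplus I)B_q$ lies in $N_p^+(P)$. The first $s$ coordinates of $\bar x$ are $\delta v$ with $v\in C_0B_q$, and $v\in Q$ by (8). So $\|\bar x\|_\infty\le6\delta$ and $\|\bar x\|_p\le6$.

Let $\Delta$ be diagonal with entries $(1-\bar x_k^2)^{1/2}$, and put

$$
X=\bar x\bar x^T+\Delta(C\oplus I)\Delta .
$$

Then $\operatorname{diag}(X)=e$ and $X\succeq\bar x\bar x^T$. For the $i$-th inequality of $\delta Q$, the left side of (1) is at most

$$
6\delta(b_i-a_i^Tv)+\|Ca_i\|_p+36s\delta^2\|a_i\|_1\le\|Ca_i\|_p+\eta ,
$$

while the right side is $b_i-a_i^Tv$. For a bound $\pm x_k\le1$, the left side is at most $12+s$ and the right side is at least $\delta^{-1}-6$. Thus (1) holds. □

### 4.2 The case 1 < p < ∞

Lemma 4.1.1(b) makes the second iteration test a ball. We must prevent the first iteration from doing the same. We use the fact that a point of $B_q$ has few large coordinates, so its remaining coordinates have room to be negatively correlated.

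Fix an integer $r>2^q+1$, depending only on $p$, such that $r^{1/p}$ is an integer and

$$
\theta:=(1-2^{-q})^{1/q}+r^{-1/p}+(2^q/r)^{1/p}<1,\qquad 1+(r-2^q-1)^{1-p}\le(5/4)^p .
$$

For an integer $r'\ge r-2^q$, let $S_{r'}$ be the $r'\times r'$ correlation matrix with off-diagonal entries $-1/(r'-1)$. Then $S_{r'}e=0$, and the columns of $S_{r'}$ have $p$-norm at most $5/4$.

*Proof of Theorem 4.0.1 for $p>1$.* Given $A$, apply Lemma 3.2.1 with an inverse polynomial $\varepsilon$ small enough that

$$
rG\le1/8,\qquad 2\kappa rG\le\gamma/2,\qquad \theta(1+\kappa)+2\kappa\le1-\gamma .
$$

The variables are $v=(y,\sigma)$, where $y$ consists of $D$ blocks of size $r$. Let $w_j$ be $r^{-1/p}$ times the sum of block $j$. Then $\|w\|_q\le\|y\|_q$, and the coefficient vector $a(c)$ of the form $c^Tw$ has $p$-norm $\|c\|_p$. Define $Q$ by

$$
|y_k|\le2+2\eta,\qquad|\sigma|\le6,\qquad c^Tw\pm\kappa\sigma\le\rho+\kappa\quad(c\in\mathcal C_\pm),
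$$

with matching signs. The number $\eta\le\gamma/2$ is chosen below, and $P$ is given by (7).

*Suppose $A$ is splittable.* Take $c$ from Lemma 3.2.1(b) and let $a=a(c)$. Both inequalities $a^Tv\pm\kappa\sigma\le\rho+\kappa$ are valid for $Q$. For $v\in Q_1$, apply Lemma 4.1.1(a) to both and keep only row $\sigma$ of $Y$:

$$
\pm(Ya)_\sigma+\kappa+a^Tv\pm\kappa\sigma\le\rho+\kappa+\eta(\|a\|_1+\kappa).
$$

Averaging gives $a^Tv\le\rho+O(D\eta)$ on $Q_1$. If $Q_2\ne\emptyset$, Lemma 4.1.1(b) yields

$$
\rho+\gamma\le\|a\|_p\le\rho+O(D\eta^{1/p}).
$$

We choose an inverse polynomial $\eta$ for which this is false. Then $N_p(N_p(P))=\emptyset$.

*Suppose $A$ is not splittable.* We verify (8) with $C_0=I$. Let $v=(y,\sigma)\in B_q$, and call $y_k$ *large* if $|y_k|>1/2$. There are fewer than $2^q$ large coordinates.

First assume that there is a large coordinate. Let $C$ be block diagonal, with $1\times1$ blocks for $\sigma$ and for the large coordinates, and with a matrix $S_{r'}$ on the other coordinates of each block of $y$. The bounds on $y$ and $\sigma$ satisfy (8).

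Removing one large coordinate from $y$ shows that $\|w\|_q\le(1-2^{-q})^{1/q}+r^{-1/p}$. Also, $Ca(c)$ is the restriction of $a(c)$ to the large coordinates, so its norm is at most $(2^q/r)^{1/p}\|c\|_p$. For the inequality belonging to $c$, the left side of (8) is therefore at most $\theta(1+\kappa)+2\kappa\le1-\gamma$, which suffices.

Now assume that no coordinate is large. Take $g$ from Lemma 3.2.1(c), and put $\beta_j=r^{1/p-1}g_j$. Let $\xi$ be a standard Gaussian variable, and let $Z$ be an independent centered Gaussian vector with covariance $S_r\oplus\cdots\oplus S_r$. Let $C$ be the covariance matrix of

$$
\tilde\sigma=\xi,\qquad \tilde y_k=\beta_j\xi+(1-\beta_j^2)^{1/2}Z_k\quad(k\text{ in block }j).
$$

Column $\sigma$ of $C$ has norm at most $1+rG$. Every other column has norm at most $5/4+G(1+rG)\le3/2$. So the bounds satisfy (8).

By construction $w(\tilde y)=g\xi$. For $c\in\mathcal C_\pm$, it follows that

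$$
C\big(a(c)\pm\kappa e_\sigma\big)=(c^Tg\pm\kappa)\,Ce_\sigma,\qquad |c^Tg\pm\kappa|=\kappa\pm c^Tg\le2\kappa .
$$

The left side of (8) is thus at most

$$
c^T(w\pm g)+\kappa|\sigma|+\kappa+2\kappa rG\le\rho+\kappa-\gamma/2 .
$$

Lemma 4.1.1(c) gives $0\in N_p^+(N_p^+(P))$. The dimension and all encoding lengths are polynomial in the size of $A$. □

### 4.3 The case p = 1

When $p=1$, all coordinates of a point of $B_q$ can be large at once. This rules out the previous construction but allows a more direct one.

*Proof of Theorem 4.0.1 for $p=1$.* We reduce from the problem of deciding whether a simple graph with $d$ nodes and edge set $F$ has a cut with at least $k$ edges, where $1\le k\le|F|$ (Garey et al., 1976).

The variables are $y\in\mathbb R^d$ and a pair of variables in $[-6,6]$ for each node and each edge. Let $t_j$ and $z_f$ denote $M$ times the difference of the pair for node $j$ and edge $f$, respectively. Besides the bounds on the pairs, $Q$ has the inequalities

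$$
\begin{aligned}
|y_j|&\le2+2\eta, & |y_j|&\le1+t_j+2\eta &&(j=1,\dots,d),\\
\textstyle\sum_f z_f&\le4(k-1)+2\eta, & |y_i-y_j|&\le z_f+5(d-e^Tt)+2\eta &&(f=ij\in F).
\end{aligned} \tag{10}
$$

Here $\eta$ is a sufficiently small constant times $d^{-4}$, and $M$ is a sufficiently large constant times $d^4/\eta$. Again $P$ is given by (7).

*Suppose $\mu\in\{-1,1\}^d$ defines a cut with at least $k$ edges*, and assume $Q_2\ne\emptyset$. By Lemma 4.1.1(b), some point of $Q_1$ has $\mu_jy_j\ge1-O(d\eta)$ for all $j$. By (9), its matrix $Y$ satisfies $\|Ye_j-e_j\|_1=O(d\eta)$ for the coordinates of $y$. Lemma 4.1.1(a) now shows that $\max_Q\mu^Ty\ge2d-O(d^2\eta)$.

So $Q$ contains a point with $\|y-2\mu\|_1=O(d^2\eta)$. At that point, (10) gives $d-e^Tt\le O(d^2\eta)$ and then $\sum_fz_f\ge4k-O(d^4\eta)$. This contradicts (10), so $Q_2=\emptyset$.

*Suppose every cut has at most $k-1$ edges.* Let $C_0$ be the identity on $y$ and the $2\times2$ all-ones matrix on each pair. At points of $C_0B_\infty$ we have $y\in[-1,1]^d$, and each pair has equal entries in $[-2,2]$, so $t=0$ and $z=0$. Since (8) is convex in $(v,C)$, we may assume $y=\mu\in\{-1,1\}^d$. For $\xi\in\mathbb R^d$, define

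$$
t_j(\xi)=\mu_j\xi_j,\qquad z_{ij}(\xi)=2|\mu_i-\mu_j|\,\mu^T\xi/d .
$$

For $\xi\in B_\infty$ we have $|\mu_j+\xi_j|=1+t_j(\xi)$ and $d-e^Tt(\xi)=\|\xi-\mu\|_1$. It follows that $(\mu+\xi,t(\xi),z(\xi))$ satisfies (10) even with $\eta=0$.

Now take $\xi$ standard Gaussian. Let $C$ be the covariance matrix of the random vector whose $y$-part is $\xi$ and whose pair for node $j$ is $\varphi_j\pm t_j(\xi)/(2M)$, and likewise for edges. The $\varphi$'s are independent centered Gaussian variables, scaled so that all coordinates have variance 1.

Consider an inequality $a^Tv\le b$ of (10). Applied to this random vector, its linear form equals $\tilde a^T\xi$ for some $\tilde a$. The preceding observation gives $a^Tv+\|\tilde a\|_1\le b-2\eta$, and in particular $\|\tilde a\|_1=O(d^2)$. The vector $Ca$ equals $\tilde a$ on the coordinates of $y$, and its $O(d^2)$ other entries are $O(\|\tilde a\|_1/M)$. So (8) holds by the choice of $M$.

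The columns of $C$ belonging to pairs have norm at most 3, so the bounds on the pairs also satisfy (8). Lemma 4.1.1(c) completes the proof. □

## 5 Semidefinite Representability

Theorem 4.0.1 leaves open whether the second iterate has a very large conic formulation. For the symmetric SOCP operator, it need not have any.

**Theorem 5.0.1.** *There are $n$ and a polytope $P\subseteq[-1,1]^n$, with real data, such that $N_2^s(N_2^s(P))$ is not SDP-representable.*

All norms in this section are Euclidean.

### 5.1 Sums of ellipsoids

For symmetric positive definite $5\times5$ matrices $A_1,\dots,A_m$, define the cone

$$
S=\Big\{(r,\tau)\in\mathbb R^m_+\times\mathbb R:\ |\tau|\le\sum_ir_i\|A_i\lambda\|\ \text{ for all unit vectors }\lambda\Big\}.
$$

The condition says that the Minkowski sum $\sum_ir_iA_iB_2$ contains $|\tau|B_2$.

**Proposition 5.1.1.** *The matrices can be chosen, with $m\ge2$, so that no intersection of $S$ with a ball of positive radius centered at the origin is SDP-representable.*

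*Proof.* Let $\mathcal F$ be the convex cone of all functions $\sum_ir_i\|A_i\lambda\|-\tau$ on the unit sphere of $\mathbb R^5$, over all finite families of such matrices, all $r\ge0$ and all real $\tau$. We first show that its closure $\overline{\mathcal F}$ in the $C^4$ norm contains every quartic form.

Let $h(\lambda)=\|A\lambda\|$. The average of $h(O\lambda)$ over orthogonal matrices $O$ is constant in $\lambda$. If $\phi$ is a continuous probability density on the orthogonal group, then

$$
-\int\phi(O)h(O\lambda)\,dO=\int(\max\phi-\phi(O))\,h(O\lambda)\,dO-\text{constant}\ \in\ \overline{\mathcal F}.
$$

Concentrating $\phi$ at the identity gives $-h\in\overline{\mathcal F}$. Thus $\overline{\mathcal F}$ is a linear space. It contains $(1+s(b^T\lambda)^2)^{1/2}$ for unit $b$ and $|s|<1$. Differentiating twice at $s=0$ shows that it contains $(b^T\lambda)^4$, and these powers span the quartic forms.

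By Hilbert (1888), some nonnegative quartic form $f$ in four variables is not a sum of squares. The sums of squares form a closed cone, so we may take $f$ positive definite. Regard $f$ as a form in the last four coordinates of $\lambda$. For a function $F$ on the sphere, write

$$
\tilde F(z)=(1+\|z\|^2)^2\,F(\lambda(z)),\qquad \lambda(z)=(1,z)/\|(1,z)\|,\qquad z\in\mathbb R^4 .
$$

Quartic forms in $\lambda$ correspond in this way to all polynomials in $z$ of degree at most four, and $\tilde f=f$.

Choose a simplex in the space of quartic forms with $f$ in its interior. Approximate each vertex within $\varepsilon$ in $C^4$ by a member of $\mathcal F$, and extend this assignment to an affine map $T$. Let $A_1,\dots,A_m$ be the finitely many matrices used. The image of the simplex under $T$ lies in $\mathcal F$ and uses only these matrices.

Let $\|z_0\|<\varepsilon$, and let $g$ range over the quartic forms with $\deg\tilde g\le3$. Consider the affine map sending $g$ to the derivatives of $\widetilde{T(f+g)}$ at $z_0$ of order at most three. Its coefficients are within $O(\varepsilon)$ of those of the linear isomorphism sending $g$ to the same derivatives of $\tilde g$ at 0. For small $\varepsilon$, it therefore has a zero $g=O(\varepsilon)$.

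Put $F=T(f+g)$. This function is $O(\varepsilon)$-close to $f$ in $C^4$, and Taylor's theorem gives

$$
\tilde F(z)=f(z-z_0)+O(\varepsilon)\|z-z_0\|^4\qquad(\|z\|\le1).
$$

Moreover $F$ is even, and $f$ is bounded away from zero outside the two caps $\{\pm\lambda(z):\|z\|\le1\}$. Fix $\varepsilon$ sufficiently small. Then, for every $\|z_0\|<\varepsilon$, we have a function

$$
F=\sum_ir_i\|A_i\lambda\|-\tau\ \ge\ 0
$$

such that $\tilde F$ vanishes to fourth order at $z_0$, with a leading form that is not a sum of squares. Since $F$ has a zero, $\tau\ge0$ and $(r,\tau)\in S$. After scaling, $(r,\tau)$ lies in any prescribed ball about the origin.

We finish with the argument of Scheiderer (2018) and Fawzi (2021). Suppose that the intersection of $S$ with that ball is an affine image of $\{Z\succeq0:Z\in\mathcal A\}$, where $\mathcal A$ is an affine space. Passing to a face of the semidefinite cone, we may assume that $\mathcal A$ contains a positive definite matrix. For each $z$, conic duality gives $W(z)\succeq0$ and $w(z)\ge0$ such that

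$$
\tilde F(z)=\operatorname{trace}(ZW(z))+w(z)=\|Z^{1/2}W(z)^{1/2}\|_{\mathrm{Frob}}^2+w(z)
$$

whenever a feasible $Z$ represents the coefficients $(r,\tau)$ of $F$.

The maps $W^{1/2}$ and $\sqrt w$ can be chosen semialgebraic, so they are smooth on a dense open set (Bochnak et al., 1998). Choose $z_0$ in that set with $\|z_0\|<\varepsilon$, and take the corresponding $F$. Then $\tilde F$ is a sum of squares of functions smooth near $z_0$, each of which must vanish to second order there. Its leading quartic form is thus a sum of squares, a contradiction. □

### 5.2 Realization by two iterations

*Proof of Theorem 5.0.1.* We construct $P$ so that an affine image of its second iterate agrees with $S$ near the origin.

**The polytope.** Take variables $y,\sigma\in\mathbb R^5$, $t\in\mathbb R$ and $r\in\mathbb R^m$. Consider the equations

$$
\begin{aligned}
y_j\cdot\tfrac12+\sum_k\sigma_k\cdot\Big(-\sum_ir_i(A_i)_{jk}\Big)&=0 &&(1\le j\le5),\\
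\sigma_k\cdot y_j+t\cdot\big(-\tfrac12I_{jk}\big)&=0 &&(1\le j,k\le5),\\
\sum_ir_i\cdot0&=0 .
\end{aligned} \tag{11}
$$

Each is displayed in the form $\sum_{k=1}^s\alpha_k\beta_k=0$ with $s\ge2$. The $\alpha_k$ are distinct variables, and each $\beta_k$ is either a constant or a linear form in other variables. The last equation serves only to make the parametrization below injective.

For each equation introduce new variables $\varphi\in\mathbb R^s$. Put $\psi=H\varphi$, where $H$ is an orthogonal matrix with no zero entry, and create the $4s$ coordinates

$$
\varphi_k\pm(\alpha_k+\beta_k),\qquad\psi_k\pm(\alpha_k-\beta_k). \tag{12}
$$

Append free coordinates $\pi$ to reach a large dimension $n$. This defines an affine map $x=x^0+\Theta\zeta$, where $\zeta$ collects $y,\sigma,t,r,\pi$ and all the $\varphi$. The entries of $x^0$ lie in $\{0,\pm\frac12\}$. Let

$$
P=\{x^0+\Theta\zeta: r\ge0\}\cap[-1,1]^n .
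$$

The squares of the coordinates (12) sum to $4\|\varphi\|^2+4\sum_k(\alpha_k^2+\beta_k^2)$. Therefore $\|x\|^2=\|x^0\|^2+\Gamma(\zeta)$, where $\Gamma$ is $40\|\sigma\|^2$ plus a positive definite quadratic form in the other variables. In particular, $\Theta$ is injective.

Apply (1) to both signs of each equation of the affine space $x^0+\operatorname{range}\Theta$. Since $X$ is symmetric, this shows that $E$ is a well-defined functional on quadratic polynomials in $\zeta$. With $R^2=n-\|x^0\|^2$, condition (1) for an inequality $\ell\ge0$ becomes

$$
\Gamma(E[\zeta\ell])^{1/2}\le R\,E[\ell]. \tag{13}
$$

The condition $\operatorname{diag}(X)=e$ on the coordinates (12) is equivalent to

$$
\begin{aligned}
E[\varphi_k(\alpha_k+\beta_k)]&=0, & E[\psi_k(\alpha_k-\beta_k)]&=0,\\
E[\varphi_k^2]&=1-E[(\alpha_k+\beta_k)^2], & E[\psi_k^2]&=1-E[(\alpha_k-\beta_k)^2].
\end{aligned} \tag{14}
$$

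Since $\|\varphi\|=\|\psi\|$, it implies that $E$ annihilates the left sides of (11). Put $\omega=2R/\sqrt{40}$.

**The image lies in $S$.** Condition (13) with $\ell=r_i$ gives $\|E[\sigma r_i]\|\le\omega E[r_i]/2$. By (11), $E[y]=2\sum_iA_iE[\sigma r_i]$. Hence, for every unit vector $\lambda$, the functions

$$
\ell_\pm=\omega\sum_ir_i\|A_i\lambda\|\pm\lambda^Ty
$$

are nonnegative on $N_2^s(P)$. In the second iteration, (11) gives $E[\sigma(\ell_+-\ell_-)]=E[t]\lambda$. Applying (13) to $\ell_+$ and $\ell_-$ yields

$$
|E[t]|\le\omega^2\sum_iE[r_i]\,\|A_i\lambda\| .
$$

Thus $(r,t/\omega^2)\in S$ on the second iterate.

**A completion rule.** Suppose we are given a point $\bar\zeta$ and vectors $h_i\in\mathbb R^5$ with $\bar y=2\sum_iA_ih_i$. Define $E$ by

$$
E[\zeta]=\bar\zeta,\qquad E[\sigma r_i]=h_i,\qquad E[\sigma y^T]=\tfrac12\bar tI,\qquad E[\pi\pi^T]=I .
$$

Set all other second moments to zero, except $E[\varphi\alpha_k]$ and $E[\varphi\varphi^T]$ within each equation. Then $E$ annihilates (11).

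The first line of (14) consists of two linear conditions on each vector $E[\varphi\alpha_k]$. They are independent because $H$ has no zero entry.

The second line prescribes the diagonals of $\Phi=E[\varphi\varphi^T]$ and $H\Phi H^T$, and the prescribed traces are equal. Equality of traces is the only linear relation between these diagonals. Indeed, if $D,D'$ are diagonal and $D=H^TD'H$, then $HD=D'H$ forces $D$ and $D'$ to be the same multiple of $I$.

So (14) is solvable, and we take least-norm solutions. They depend linearly on the right-hand sides, through maps independent of $n$. In particular, $E[\varphi r^T]=0$ always, and $E[\varphi\alpha_k]=0$ when $\bar\varphi=0$.

**The image contains $S$ near the origin.** Let $(\bar r,\bar t/\omega^2)\in S$ be sufficiently close to the origin, depending on $n$. Set the other entries of $\bar\zeta$ to zero and apply the completion rule with all $h_i=0$. By duality of norms, (13) holds for all inequalities valid for $N_2^s(P)$ provided that this set contains each point

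$$
\zeta'=\frac{\bar\zeta+E[\zeta\zeta^T]u}{\mu},\qquad \mu=1+u^T\bar\zeta,
$$

where $u$ has length at most $1/R$ in the norm dual to $\Gamma^{1/2}$. Here $\mu\in[1/2,2]$ because $\bar\zeta$ is small.

For such a point, $\|\zeta'\|=O(1/R)$ and $r'=\bar r/\mu$. Also $y'=\bar t\,u_\sigma/(2\mu)$ and $\|u_\sigma\|\le2/\omega$, so $\|y'\|\le|\bar t|/(\omega\mu)$. By the definition of $S$, there are vectors $h_i$ with

$$
y'=2\sum_iA_ih_i,\qquad\|h_i\|\le\omega r_i'/2 .
$$

Apply the completion rule to $\zeta'$ and these $h_i$, obtaining a functional $E'$. Then $\Gamma(E'[\zeta r_i])=40\|h_i\|^2\le R^2(r_i')^2$, which is (13) for the inequality $r_i\ge0$.

It remains to check the bounds. The mean $E'[x]$ and all columns of $E'[xx^T]$ have norm $O(1)$, uniformly in $n$. Each entry of $E'[x]$ is at most $1/2+O(1/R)$ in absolute value. For a bound $\pm x_k\le1$, the left side of (1) is thus $O(1)$, while the right side is at least $\sqrt n/4$ for large $n$.

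Fix such an $n$. Every $\zeta'$ then lies in $N_2^s(P)$, so $\bar\zeta$ lies in the second iterate. The image of the second iterate under $x\mapsto(r,t/\omega^2)$ therefore agrees with $S$ on a ball about the origin. By Proposition 5.1.1, the second iterate is not SDP-representable. □

## 6 Conclusions

The cube is special among the multipliers considered here. Enlarging it to a $p$-ball with finite rational $p$ weakens the relaxation, and shrinking it to the current feasible set strengthens it, yet either change makes the second iterate NP-hard. By monotonicity, Theorem 4.0.1 also applies to every operator between $N_p^+$ and $N_p$. This includes the partial semidefiniteness constraints suggested by Burer and Chen.

Our results concern computing these particular relaxations. They do not prevent one from computing a tighter one, and indeed the second Lovász-Schrijver iterate lies inside the second iterate of $N_p^s$. They also do not address procedures that lift on a bounded number of variables at a time.

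We have proved non-representability only for $N_2^s$. Whether it holds for $N_2$, for $N_2^+$ or for other exponents in $(1,\infty)$ remains open.
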